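# Time-adaptive and history-adaptive strategies in stochastic time-dependent networks: a proof by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pretolani, Nielsen, Andersen and Ehrgott showed that time-adaptive and history-adaptive multicriterion routing have the same extreme nondominated points. We give a short direct proof in their setting: a finite network and time horizon, positive independent travel times, and any number of expected additive criteria. The proof is one induction on one averaging identity, and it shows that the values attainable in the two models have the same convex hull. It uses no scalarization, optimality principle, separation theorem or randomized strategy.

**Keywords:** Multicriterion routing, stochastic time-dependent networks, adaptive strategies, convex hull, extreme points.

## 1 Introduction

In a *stochastic time-dependent* (*STD*) network, the time needed to cross an arc is random, and its distribution depends on the departure time. Hall [4] observed that a traveller in such a network can gain by choosing each arc only when the departure time is known. A rule of this kind is a *time-adaptive strategy* (TAS). Pretolani [10] represented these strategies as hyperpaths, and Nielsen, Andersen and Pretolani [8] studied them under two criteria. Opasanon and Miller-Hooks [9] let each choice depend also on the earlier part of the trip, which gives a *history-adaptive strategy* (HAS).

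The two models were compared by Pretolani, Nielsen, Andersen and Ehrgott [11]. With several criteria, a HAS may achieve a trade-off that no TAS achieves. Their main theorem [11, Theorem 3] states that the extreme nondominated points are nevertheless the same. Their proof goes through weighted sums of the criteria. The theorem also follows from classical results on Markov decision processes, either by dynamic programming and separation or by passing through randomized strategies [1, 5, 12].

In this paper we prove the theorem from the definitions. Suppose that several histories of a strategy lead to the same node at the same time. Take the continuation of one of them, and use it after all of them. The value of the original strategy is a weighted average of the values obtained in this way, and repeating the operation leaves only time-adaptive strategies.

The contribution is this proof, since the statement is known, also in its convex hull form. The individual moves have precedents. One optimal continuation is used for all histories in [11, Lemma 2]. Feinberg and Rothblum [2] split randomized stationary policies at a state into convex combinations. Gimbert [3] argues by induction on the number of actions, restricting the choice at one state. Our observation is that, if all the continuations are kept and averaged, neither optimality nor randomization is needed.

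Section 2 defines the model and introduces an example. Section 3 contains the proof, and Section 4 compares it with the earlier ones. Section 5 summarizes the results.

## 2 Networks, strategy trees, and labels

Consider a finite directed graph with origin $o$ and destination $d$. Time takes values in $\{0,\dots,I\}$, and the traveller never waits. On leaving $i\ne d$ at time $t$ along arc $(i,j)$, the traveller needs time $\tau$ with probability $p_{ij}^t(\tau)$, independently of the past. As usual in this model [10], travel times are positive integers.

The *time-expanded hypergraph* has a node $i_t$ for each graph node $i$ and time $t$. A departure along $(i,j)$ at time $t$ is a *hyperarc* $e$ leaving $i_t$. Its *arrival nodes* are the nodes $u=j_{t+\tau}$ for which $p_e(u):=p_{ij}^t(\tau)$ is positive. Only departures whose arrival times all lie within the horizon are allowed. From now on, "node" means a node of this hypergraph.

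Each hyperarc carries a vector $\gamma(e)\in\mathbb R^r$ of criterion values. In [11] the first entry is the expected travel time and the others are costs. Here the vectors may be arbitrary.

A *strategy from $v$* is a finite rooted tree that records the traveller's decisions. If $v$ is a destination node $d_t$, the tree consists of the root $v$ alone. Otherwise it consists of the root $v$, a hyperarc $e$ leaving $v$, and, below the root, a strategy from each arrival node of $e$.

A node may occur at several vertices of the tree. We identify each vertex with its *history* $h$, the sequence of nodes leading to it from the root. The probability $P(h)>0$ of a history is the product of the transition probabilities along it. The subtree rooted at $h$ is the *substrategy* after $h$. The *label* of a strategy $S$ is its vector of expected totals,

$$\lambda(S)=\sum_h P(h)\,\gamma(e_h), \tag{1}$$

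where $h$ ranges over the histories of $S$ that have not reached the destination, and $e_h$ is the hyperarc chosen at $h$.

A HAS is any strategy from $o_0$. We assume that one exists, since otherwise all the sets below are empty. A TAS is a HAS that uses at most one hyperarc leaving each node. Let $\mathcal Y_H$ and $\mathcal Y_T$ be the corresponding sets of labels, so that $\mathcal Y_T\subseteq\mathcal Y_H$. Following [11], put

$$\mathcal Y_H^{\geqq}=\operatorname{conv}(\mathcal Y_H)+\mathbb R^r_+,\qquad \mathcal Y_T^{\geqq}=\operatorname{conv}(\mathcal Y_T)+\mathbb R^r_+ .$$

**Terminological note** A TAS is often specified by a successor at every node. Choices at nodes that are never reached have no effect on the label at $o_0$, so we omit them, as the hyperpath representation does. Accordingly, substrategies are always taken at nodes reached with positive probability.

**Example 1** Table 1 describes the running example of [11], with one departure left out. The criteria are time and cost. Where two arrival times are listed, each has probability $1/2$.

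| arc, departure time | $(o,a),0$ | $(a,b),1$ | $(a,b),2$ | $(b,c),2$ | $(b,c),3$ | $(b,d),3$ | $(c,d),4$ |
|---|---|---|---|---|---|---|---|
| arrival times | 1, 2 | 2, 3 | 3 | 4 | 4 | 12 | 8 |
| cost | 0 | 0 | 0 | 0 | 0 | 0 | 4 |

Table 1: Arrival times and costs

The only choice occurs at $b_3$. This node is reached by the history $h_1=(o_0,a_1,b_3)$ with probability $1/4$, and by $h_2=(o_0,a_2,b_3)$ with probability $1/2$. Let $S^{xy}$ be the strategy that proceeds to $x$ after $h_1$ and to $y$ after $h_2$. The two TAS have labels $\lambda(S^{cc})=[8,4]$ and $\lambda(S^{dd})=[11,1]$, while

$$\lambda(S^{cd})=[10,2]=\tfrac13\,\lambda(S^{cc})+\tfrac23\,\lambda(S^{dd}).$$

The coefficients are proportional to the probabilities of $h_1$ and $h_2$. □

## 3 Properties of the label sets

The identity in the example holds in general, and it proves the theorem of [11].

**Theorem 1** *For every STD network as in Section 2 and any number of criteria, $\operatorname{conv}(\mathcal Y_H)=\operatorname{conv}(\mathcal Y_T)$. Hence $\mathcal Y_H^{\geqq}=\mathcal Y_T^{\geqq}$, and in particular these two sets have the same extreme points.*

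**Proof** Since $\mathcal Y_T\subseteq\mathcal Y_H$, it suffices to show that $\lambda(S)\in\operatorname{conv}(\mathcal Y_T)$ for every HAS $S$. We use induction on the number of distinct hyperarcs used by $S$. If $S$ is a TAS, there is nothing to prove. Otherwise $S$ uses at least two hyperarcs leaving some node $v$.

Let $h_1,\dots,h_m$ be all the histories of $S$ that end at $v$. Let $p_1,\dots,p_m$ be their probabilities, with sum $p>0$, and let $R_1,\dots,R_m$ be the substrategies after them. Time increases along every branch, so these subtrees are disjoint and contain $v$ only at their roots.

Let $S_k$ be the HAS obtained from $S$ by replacing each of $R_1,\dots,R_m$ with a copy of $R_k$. It uses only hyperarcs used by $S$, and only one of those leaving $v$. By induction, $\lambda(S_k)\in\operatorname{conv}(\mathcal Y_T)$.

Let $z$ be the sum of the terms of (1) outside the $m$ subtrees, which is the same for $S$ and for every $S_k$. Then

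$$\lambda(S)\;=\;z+\sum_{k=1}^m p_k\,\lambda(R_k)\;=\;\sum_{k=1}^m\frac{p_k}{p}\,\bigl(z+p\,\lambda(R_k)\bigr)\;=\;\sum_{k=1}^m\frac{p_k}{p}\,\lambda(S_k). \tag{2}$$

Thus $\lambda(S)\in\operatorname{conv}(\mathcal Y_T)$. ■

The two results that precede the main theorem in [11] now follow from it. By (1), replacing the substrategy $R$ after a single history $h$ with another strategy $R'$ from the same node turns the label $\lambda(S)$ into

$$\lambda(S)-P(h)\bigl(\lambda(R)-\lambda(R')\bigr). \tag{3}$$

We say that $R'$ *dominates* $R$ if $\lambda(R)-\lambda(R')$ is nonnegative and nonzero.

**Corollary 1** ([11, Theorem 2]) *If the label of a TAS is an extreme point of $\mathcal Y_T^{\geqq}$, then none of its substrategies is dominated by a strategy from the same node.*

**Proof** Let $y$ be the label. If a substrategy is dominated, (3) gives a label $y-\delta\in\mathcal Y_H$ with $\delta\in\mathbb R^r_+\setminus\{0\}$. This point lies in $\mathcal Y_T^{\geqq}$ by Theorem 1. The point $y+\delta$ lies there by definition, so $y$ is not extreme. ■

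**Corollary 2** ([11, Lemma 2]) *For every $w\in\mathbb R^r$, some TAS minimizes $w^T\lambda$ over all HAS, and each of its substrategies minimizes $w^T\lambda$ over the strategies from the same node.*

**Proof** Choose a TAS that minimizes $w^T\lambda$ over the finite set $\mathcal Y_T$. It also minimizes $w^T\lambda$ over $\operatorname{conv}(\mathcal Y_T)$, which contains $\mathcal Y_H$. By (3), improving one of its substrategies would give a strictly better HAS. ■

## 4 Comparison with earlier proofs

We know of two earlier routes to the theorem, and both pass through an auxiliary problem.

The first is *scalarization*. The proof in [11] relies on four facts:

1. a HAS that is optimal for a weighted sum has optimal substrategies, a result taken from [9];
2. such a HAS can be turned into an optimal TAS by repeated exchanges;
3. each extreme point of $\mathcal Y_H^{\geqq}$ is the unique minimizer of a weighted sum with strictly positive weights;
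4. $\mathcal Y_H^{\geqq}$ is the convex hull of its extreme points plus $\mathbb R^r_+$, which gives the equality of the two sets.

The proof of Theorem 1 keeps only the exchange operation of the second item. The shortest version of this route known to us replaces the first two items by backward induction [12, Chapter 4] and the last two by the separation theorem. That version still has to solve an optimization problem for each weight vector, and then invoke a theorem of convexity to return to the labels. In our proof the statement established by induction is already the required inclusion. All that is used about convex sets is their definition.

The second route is *randomization*. The construction of Derman and Strauch [1] replaces a HAS by a randomized time-adaptive strategy that uses each hyperarc with the same probability. A second argument then expresses this strategy as a mixture of deterministic ones. One can draw all the random choices in advance, as in Kuhn [5], or describe the vertices of the polytope of state-action frequencies, as in Mifrani and Noll [7]. One can also use the splitting method of Feinberg and Rothblum [2], recently adapted to nonstationary Borel models by López-Caro, Jonsson and Calvo-Fullana [6].

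Splitting is the closest relative of identity (2). The difference is that (2) moves whole subtrees, so it applies directly to a deterministic strategy with memory. This removes the intermediate class of randomized strategies, together with the proof that passing to that class preserves the probabilities of the hyperarcs. The works just cited cover more general models or obtain finer conclusions, and the comparison concerns only what is needed for Theorem 1.

## 5 Final remarks

For finite STD networks with a finite horizon, positive independent travel times and expected additive criteria, we have shown the following directly:

- the label of a HAS that is not a TAS is a weighted average of labels of strategies that use fewer hyperarcs;
- the two models therefore have the same convex hull of labels and the same extreme nondominated points;
- the results of [11] on substrategies of extreme TAS and on weighted sums follow as corollaries.

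The coefficients in (2) depend only on the strategy and on the travel time distributions. The decomposition of a HAS produced by the proof is therefore valid for all choices of the vectors $\gamma(e)$ at once. It may have exponentially many terms, and we make no claim about its efficiency as an algorithm.
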